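\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}

\title{The worst-case peak gain of passivity-based sliding mode control with convex potentials and varying gains is doubly exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under passivity-based sliding mode control, the sliding variable of a mechanical system with $m$ degrees of freedom obeys $\dot\sigma=-\Lambda\nabla U(\sigma)+w$. We study how large the recurring peaks of the force $\nabla U$ can be relative to the disturbance $w$, in the worst case over convex potentials $U$ and varying symmetric gains $I_m\preceq\Lambda\preceq\kappa I_m$. This peak gain is shown to be finite. For fixed $m\geq2$ it is $\exp(\Theta(\kappa^{m/4}))$ as $\kappa\to\infty$. For every fixed $\kappa>1$ it is doubly exponential in $m$, and we determine the base of the inner exponential within a factor $\sqrt2$. The lower bounds come from periodic motions of a point mass under a matched disturbance, with specially constructed potentials and sliding surfaces. They show that a convergence set stated by Sakata, Fujimoto and Maruta is not valid in general, and they quantify how much it must be enlarged. Without convexity, no bound independent of the potential exists even for $m=2$.
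\end{abstract}

\section{Introduction}

Energy shaping stabilizes a mechanical system by assigning it an artificial potential. In kinetic-potential energy shaping \cite{Ferguson}, this potential may depend on the momentum as well as on the configuration. Sliding mode control \cite{Utkin} takes a different route and uses a discontinuous input to hold the state on a surface. The two approaches were joined in \cite{Fujimoto} by choosing a nonsmooth potential.

Sakata, Fujimoto and Maruta \cite{Sakata} extended this design in two ways. The potential $U$ became a free function of the sliding variable $\sigma$, and the gain $\Lambda$ in the reaching dynamics $\dot\sigma=-\Lambda\nabla U(\sigma)$ became a full, state-dependent, positive definite matrix. Their robustness result \cite[Theorem~3]{Sakata} states that, under a disturbance $d$, the state converges to a set on which $\|\nabla U\|^2\leq\gamma_1\|d\|^2$. The coefficient $\gamma_1$ involves neither the potential nor the number $m$ of degrees of freedom. A bound of this kind would be valuable, because it would limit the force demanded of the actuators however $U$ is tuned. The proof, however, shows only that the energy decreases outside the set. Since the set need not be a sublevel set of the energy, a trajectory may leave it repeatedly.

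This paper asks for the best constant $\Gamma(m,\kappa)$ with which such a bound holds for all convex potentials, when the eigenvalues of $\Lambda$ stay in an interval with endpoint ratio $\kappa$. We prove that $\Gamma(m,\kappa)$ is finite and that, for each fixed $m\geq2$,
\begin{equation}
\log\Gamma(m,\kappa)=\Theta(\kappa^{m/4})\qquad(\kappa\to\infty). \label{eq:main1}
\end{equation}
For each fixed $\kappa>1$, with $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, we prove
\begin{equation}
(1-\theta^4)^{-m/2}\,\e^{-o(m)}\leq\log\Gamma(m,\kappa)\leq(1-\theta^2)^{-m/2}\,\e^{o(m)}\qquad(m\to\infty). \label{eq:main2}
\end{equation}
Thus an arbitrarily small variation of the gain already makes the constant doubly exponential in $m$. For $\kappa$ near one, we also show that the rate $\theta^4$ in the lower bound is correct up to a logarithmic factor. The upper bounds require no smoothness of $U$ or $\Lambda$. The lower bounds are realized on a free point mass, by controllers that meet all the design assumptions of \cite{Sakata}. They are worst-case statements about that design class, and particular potentials can behave much better (Remark~\ref{rem:norms}).

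The closest earlier results known to us concern a constant gain. Forced gradient flows of convex functions satisfy a dimension-free mean-square estimate of the gradient \cite{Brezis}. The corresponding supremum estimate fails in Hilbert space even for linear flows \cite{Baillon}. Sharifnassab and Golestani \cite{Sharifnassab} showed that convex gradient flows can be unboundedly sensitive to cumulative perturbations, which is a statement about the state and not about the force. For unforced descent curves, bounds on the length in terms of the dimension and the diameter are given in \cite{Manselli,Daniilidis}. None of these works bounds the gradient under a varying gain.

Several classical ideas enter our proofs. The examples are in the spirit of Kuiper's convex body with an arc of double normals of nonconstant length \cite{Kuiper}; see also \cite{Riviere}. The exponent in \eqref{eq:main1} comes from counting caps, as in the approximation of convex bodies \cite{Dudley}. The two sides of \eqref{eq:main2} are analogues of the bounds of Shannon \cite{Shannon} and Rankin \cite{Rankin} for spherical codes. Our configurations satisfy only one-sided inequalities, which we handle by a dyadic averaging argument of the type used by James \cite{James}.

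Section~2 recalls the closed-loop system and defines the peak gain. The upper bounds are proved in Section~3 and the lower bounds in Section~4. Section~5 contains two explicit planar examples, and Section~6 closes the paper.

\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|w\|_\infty$ for the essential supremum of $\|w(t)\|$ over $t\geq0$. The Jacobian of $\psi$ is $\psi'$, the subdifferential of a convex function $U$ is $\partial U$, and $e_1$ is the first coordinate vector. The volume of the unit ball of $\R^m$ is $\omega_m$, so that $\omega_m\leq2\omega_{m-1}$. Throughout, $m\geq2$, $\kappa\geq1$, and
\begin{equation}
\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
a_\kappa=\frac{2\sqrt\kappa}{\kappa+1}=\frac{1-\theta^2}{1+\theta^2}\geq\kappa^{-1/2}. \label{eq:theta}
\end{equation}

\section{Preliminaries}
This section fixes the control system, the quantity to be estimated, and the class of potentials used in the examples.

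\subsection{The closed-loop system}
Consider a fully actuated mechanical system with configuration $q\in\R^m$, momentum $p$ and inertia matrix $M(q)$. Let $T(q)T(q)^\top=M(q)^{-1}$ and $\eta=T(q)^\top p$. The sliding variable is $\sigma=\psi(q)+\eta$, where $\psi$ is a diffeomorphism with $\psi(0)=0$, and the gain is $\Lambda=\psi'T+T^\top\psi'^\top$. The design in \cite{Sakata} requires $\Lambda$ to be uniformly positive definite. It also requires $U$ to be positive definite with
\begin{equation}
\|\nabla U(\sigma)\|\geq c\,U(\sigma)^\rho\quad(\sigma\neq0)\qquad\text{for some } c>0,\ 0\leq\rho<1/2. \label{eq:loja}
\end{equation}
With unmatched and matched disturbances $d_{\mathrm{um}}$ and $d_{\mathrm m}$, the closed loop studied in \cite[Section~5]{Sakata} is
\begin{equation}
\dot q=T\eta+d_{\mathrm{um}},\qquad
\dot\eta=-\Lambda\nabla U(\sigma)-\psi'T\eta+T^\top d_{\mathrm m}. \label{eq:loop}
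\end{equation}
The first part of \cite[Theorem~3]{Sakata} asserts convergence to a set $B_1$ whose points satisfy
\begin{equation}
\|\nabla U(\sigma)\|^2\leq\gamma_1(q)\|d\|^2,\qquad
\gamma_1=\frac{4\max\{\|\psi'\|^2,\|T\|^2\}}{\lambda_{\min}(\Lambda)^2},\qquad d=(d_{\mathrm{um}},d_{\mathrm m}). \label{eq:claim}
\end{equation}
We read $\|d\|$ here as $\|d\|_\infty$, which makes the set as large as possible. The second part of that theorem, on exact sliding, is not discussed in this paper.

\subsection{The peak gain}
Put $w=\psi'd_{\mathrm{um}}+T^\top d_{\mathrm m}$. Along a solution of \eqref{eq:loop} with a convex, possibly nonsmooth potential, the sliding variable satisfies
\begin{equation}
\dot\sigma(t)=-\Lambda(t)g(t)+w(t),\qquad g(t)\in\partial U(\sigma(t)). \label{eq:reach}
\end{equation}
A solution of \eqref{eq:reach} consists of a locally absolutely continuous $\sigma$ and a measurable $g$ on $[0,\infty)$ for which both relations hold almost everywhere. We use the following hypotheses.

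\begin{assumption}\label{as:gain}
The matrix $\Lambda(t)$ is symmetric and measurable in $t$, and $\varepsilon I_m\preceq\Lambda(t)\preceq\kappa\varepsilon I_m$ for some $\varepsilon>0$.
\end{assumption}

\begin{assumption}\label{as:convex}
The potential $U:\R^m\to[0,\infty)$ is convex.
\end{assumption}

The \emph{peak gain} $\Gamma(m,\kappa)$ is the smallest constant such that
\begin{equation}
\operatorname*{ess\,lim\,sup}_{t\to\infty}\|g(t)\|\leq\Gamma(m,\kappa)\,\frac{\|w\|_\infty}{\varepsilon} \label{eq:gain}
\end{equation}
for all solutions of \eqref{eq:reach} with bounded $w$ under Assumptions~\ref{as:gain} and~\ref{as:convex}. Replacing $(\Lambda,U)$ by $(\Lambda/\varepsilon,\varepsilon U)$ reduces every statement to the case $\varepsilon=1$.

\subsection{Gauges and point mass loops}
A \emph{gauge} is a convex function on $\R^m$ that is positively homogeneous of degree one and positive away from the origin. Equivalently, it is the support function $h(x)=\max_{\xi\in K}\xi^\top x$ of a compact convex set $K$ with the origin in its interior. The set $\partial h(x)$ consists of the maximizers. We call a gauge \emph{smooth} if it is $C^\infty$ away from the origin. A smooth gauge satisfies \eqref{eq:loja} with $\rho=0$.

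Two standard facts will be needed. Every gauge $h$ is the limit, uniformly on bounded sets, of smooth gauges $U_k$ \cite[Theorem~3.4.1]{Schneider}. If moreover $x_k\to x\neq0$, then the distance from $\nabla U_k(x_k)$ to $\partial h(x)$ tends to zero \cite[Theorem~24.5]{Rockafellar}.

For the unit point mass $\ddot q=u+d$ we take $T=I_m$, so that $\Lambda=\psi'+\psi'^\top$. The controller of \cite[Theorem~1]{Sakata} is then $u=-\Lambda\nabla U(\sigma)-\psi'\dot q$, and the closed loop is
\begin{equation}
\dot q=\sigma-\psi(q),\qquad\dot\sigma=-\Lambda(q)\nabla U(\sigma)+d. \label{eq:mass}
\end{equation}
We call this loop \emph{admissible} if $U$ is a smooth gauge and $\psi$ is a smooth diffeomorphism with
\[
\psi(0)=0,\qquad I_m\preceq\Lambda(q)\preceq\kappa I_m,\qquad\|\psi'(q)\|\leq\kappa\quad\text{for all }q.
\]
Let $\Gamma_0(m,\kappa)$ be the supremum of $\max_t\|\nabla U(\sigma(t))\|/\|d\|_\infty$ over admissible loops, periodic piecewise continuous $d$, and periodic solutions on which $\sigma$ never vanishes. Clearly $\Gamma_0\leq\Gamma$.

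An admissible loop meets the design assumptions of \cite{Sakata} and has $\gamma_1\leq4\kappa^2$. Hence, whenever $\Gamma_0(m,\kappa)>2\kappa$, some periodic solution passes through a point outside the closure of $B_1$ and does not converge to $B_1$.

\section{Upper bounds on the peak gain}
Here we show that a large peak of the force leaves a long geometric record in the past of the trajectory. We then bound the length of such a record.

\subsection{From trajectories to chains}
Let $0<a<1$ and $\lambda>1$. An \emph{$(a,\lambda)$-chain} of length $N$ is a sequence of pairs of unit vectors $(n_j,\nu_j)$, $j=1,\dots,N$, such that
\begin{equation}
\nu_j^\top n_j\geq a,\qquad\nu_j^\top n_i\leq\lambda^{-1}\nu_j^\top n_j\quad(i<j). \label{eq:chain}
\end{equation}
Nothing is required for $i>j$. Let $N_m(a,\lambda)$ be the supremum of the lengths of such chains in $\R^m$.

\begin{lemma}\label{lem:chain}
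Let Assumptions~\ref{as:gain} and~\ref{as:convex} hold with $\varepsilon=1$. Let $0<\alpha\leq1/2$, $\lambda>1$ and $a=a_\kappa(1-\alpha)/(1+\alpha)$, and suppose that $N_m(a,\lambda)$ is finite. Then every solution of \eqref{eq:reach} satisfies, for almost every $t>0$,
\[
\|g(t)\|\leq\frac{\lambda^{N_m(a,\lambda)}}{a\alpha}\max\Bigl\{\|w\|_\infty,\sqrt{U(\sigma(0))/t}\Bigr\}.
\]
\end{lemma}

\begin{proof}
Call $t>0$ \emph{regular} if $\sigma$ and $U\circ\sigma$ are differentiable at $t$, \eqref{eq:reach} holds at $t$, and $\|w(t)\|\leq\|w\|_\infty$. Almost every time is regular, because $U$ is locally Lipschitz. At a regular time we have $\dot U=g^\top\dot\sigma$, since $s\mapsto U(\sigma(s))-g(t)^\top\sigma(s)$ is minimal at $s=t$. Fix a regular time $t_*$ and a number
\[
R_0>\alpha^{-1}\max\Bigl\{\|w\|_\infty,\sqrt{U(\sigma(0))/t_*}\Bigr\}.
\]
It suffices to show that $a\|g(t_*)\|>\lambda^{N-1}R_0$, with $N\geq1$, implies the existence of a chain of length $N$.

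From $(\kappa I_m-\Lambda)(\Lambda-I_m)\succeq0$ we get
\[
(\kappa+1)g^\top\Lambda g\geq\|\Lambda g\|^2+\kappa\|g\|^2\geq2\sqrt\kappa\,\|\Lambda g\|\|g\|.
\]
At a regular time with $\|g\|\geq R_0$ we have $\|w\|\leq\alpha\|g\|$. This gives $-\dot U\geq(1-\alpha)g^\top\Lambda g$ and $\|\dot\sigma\|\leq(1+\alpha)\|\Lambda g\|$. At such times, therefore, $\dot\sigma\neq0$ and
\begin{equation}
-\dot U\geq a\|g\|\|\dot\sigma\|,\qquad-\dot U\geq R_0^2/2. \label{eq:angle}
\end{equation}

For $t<t_*$ define
\[
x(t)=\sigma(t)-\sigma(t_*),\qquad v(t)=U(\sigma(t))-U(\sigma(t_*)),\qquad R(t)=v(t)/\|x(t)\|,
\]
the last wherever $x(t)\neq0$. Convexity gives $v\leq g^\top x$, and so $R\leq\|g\|$. By \eqref{eq:angle},
\[
\lim_{t\uparrow t_*}R(t)=\frac{-\dot U(t_*)}{\|\dot\sigma(t_*)\|}\geq a\|g(t_*)\|>\lambda^{N-1}R_0.
\]
Let $(t_0,t_*)\subset(0,t_*)$ be the largest interval ending at $t_*$ on which $x\neq0$ and $R>R_0$. The inequalities \eqref{eq:angle} hold almost everywhere on it. Thus $v$ is decreasing there and $v(t_0)\geq R_0^2(t_*-t_0)/2>0$. The case $t_0=0$ would give $U(\sigma(0))\geq R_0^2t_*/2$, contrary to the choice of $R_0$. Hence $t_0>0$, $x(t_0)\neq0$ and $R(t_0)=R_0$.

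Put $\ell_j=\lambda^{j-1}R_0$. Take $\delta>0$ with $1+\delta<\lambda$ and $(1+\delta)\ell_N<\lim_{t\uparrow t_*}R(t)$. Let $t_j^+$ be the first time after $t_0$ at which $R=(1+\delta)\ell_j$, and let $t_j^-$ be the last time in $[t_0,t_j^+)$ at which $R=\ell_j$. The intervals $[t_j^-,t_j^+]$ are disjoint and occur in the order of $j$. Since $R$ is absolutely continuous on each of them, there is a regular time $t_j\in(t_j^-,t_j^+)$ with $\dot R(t_j)>0$. We mark values at $t_j$ by the subscript $j$ and set
\[
n_j=x_j/\|x_j\|,\qquad\nu_j=g_j/\|g_j\|.
\]

The inequality $\dot R(t_j)>0$ implies $-\dot v(t_j)<R_j\|\dot\sigma(t_j)\|$. Together with \eqref{eq:angle} this gives $R_j>a\|g_j\|$, so $\nu_j^\top n_j\geq R_j/\|g_j\|>a$. For $i<j$ we have $v_i>v_j>0$. Convexity and $g_j^\top x_j\geq v_j$ then yield
\[
g_j^\top x_i\leq g_j^\top x_j+v_i-v_j\leq\frac{v_i}{v_j}\,g_j^\top x_j.
\]
Dividing by $\|g_j\|\|x_i\|$, we obtain
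\[
\nu_j^\top n_i\leq\frac{R_i}{R_j}\,\nu_j^\top n_j\leq\frac{1+\delta}{\lambda}\,\nu_j^\top n_j.
\]
A subsequential limit of these unit vectors as $\delta\to0$ is the required chain.
\end{proof}

The lemma removes the dynamics from the problem. What remains is to count vectors.

\subsection{The length of a chain}
Let $S_m(t)$ be the largest number of unit vectors in $\R^m$ whose pairwise inner products are at most $t$. The bound of Kabatiansky and Levenshtein \cite{KL} states that, for $0<t<1$,
\begin{equation}
\limsup_{m\to\infty}\frac{\log S_m(t)}{m}\leq(1+z)\log(1+z)-z\log z,\qquad z=\frac{1-\sqrt{1-t^2}}{2\sqrt{1-t^2}}. \label{eq:KL}
\end{equation}
The right-hand side is $O(t^2\log(1/t))$ for $0<t\leq4/5$.

\begin{lemma}\label{lem:count}
Let $0<a<1$.
\begin{enumerate}
\item[(i)] $N_m(a,2)\leq16\,(32/a)^{m/2}$.
\item[(ii)] Let $\tau=\sqrt{(1-a)/(1+a)}<\beta<1$. There are $\lambda>1$ and $k$, depending only on $a$ and $\beta$, such that $N_m(a,\lambda)\leq2km\,(1-\beta^2)^{-(m-1)/2}$. If $3\beta^2<1$, then also $N_m(a,\lambda)\leq(4k+1)S_m(3\beta^2)$.
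\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take an $(a,2)$-chain of length $N$ and put $a_j=\nu_j^\top n_j$. The cap $\{y:\|y\|<1,\ \nu_j^\top y>1-a/4\}$ contains the open ellipsoid $\mathcal E_j$ with center $(1-3a/16)\nu_j$, semiaxis $a/16$ along $\nu_j$, and all other semiaxes equal to $\sqrt{a/8}$. Define
\[
E_j=\{tn_j+y:\ 3/4\leq t\leq1,\ y\in\mathcal E_j\}.
\]
The functional $\nu_j^\top$ exceeds $3a_j/4+1-a/4\geq1+a_j/2$ on $E_j$. By \eqref{eq:chain}, it is at most $1+a_j/2$ on $E_i$ for $i<j$. The sets $E_j$ are therefore disjoint, and they lie in the ball of radius two.

The projection of an ellipsoid onto a hyperplane has volume at least $\omega_{m-1}$ times the product of its $m-1$ smallest semiaxes. Projecting along $n_j$, we find that $E_j$ has volume at least
\[
\frac14\,\omega_{m-1}\,\frac a{16}\Bigl(\frac a8\Bigr)^{(m-2)/2}=\frac{\omega_{m-1}}8\Bigl(\frac a8\Bigr)^{m/2}.
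\]
Comparison with $2^m\omega_m$ proves (i).

(ii) Put $\delta=(1+a)(\beta^2-\tau^2)/2\in(0,1)$, $\lambda=2/\delta$ and $k=2^{1+16/\delta^2}$. For an $(a,\lambda)$-chain of length $N$, define
\[
y_j=\frac{n_j+\nu_j}2,\qquad z_j=\frac{n_j-\nu_j}2,\qquad\hat y_j=\frac{y_j}{\|y_j\|}.
\]
Then $\|y_j\|^2\geq(1+a)/2$ and $\|z_j\|^2\leq(1-a)/2$. We claim that, for every unit vector $b$, the set $J_b=\{j:b^\top\hat y_j\geq\beta\}$ has at most $k$ elements.

Use a bar and a subscript to denote the mean over a set of indices. Let $I,J\subset J_b$ be nonempty, with every index of $I$ smaller than every index of $J$. Then
\[
\bar\nu_J^\top\bar n_J=\|\bar y_J\|^2-\|\bar z_J\|^2\geq\beta^2\,\frac{1+a}2-\frac{1-a}2=\delta,
\qquad\bar\nu_J^\top\bar n_I\leq\frac\delta2.
\]
It follows that $\|\bar n_J-\bar n_I\|\geq\delta/2$. If $|I|=|J|$, the parallelogram identity gives
\[
\tfrac12\bigl(\|\bar n_I\|^2+\|\bar n_J\|^2\bigr)\geq\|\bar n_{I\cup J}\|^2+\delta^2/16.
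\]
Suppose that $J_b$ contains $2^r$ indices. Split them into an earlier and a later half, and repeat until only singletons remain. Each round raises the average squared norm of the block means by at least $\delta^2/16$, and the final average is one. Thus $r\leq16/\delta^2$, which proves the claim.

The cap $\{b:b^\top\hat y_j\geq\beta\}$ of the unit sphere projects onto an $(m-1)$-dimensional ball of radius $\sqrt{1-\beta^2}$. Its normalized area is therefore at least $(1-\beta^2)^{(m-1)/2}/(2m)$. Averaging the inequality $|J_b|\leq k$ over $b$ gives the first bound.

For the second bound, call a pair $i<j$ exceptional if $\hat y_i^\top z_j>\beta\|z_j\|$ or $-z_i^\top\hat y_j>\beta\|z_i\|$. By the claim there are at most $2kN$ exceptional pairs. Tur\'an's theorem provides a set of at least $N/(4k+1)$ indices containing no such pair. For $i<j$ in this set, the inequality $\nu_j^\top n_i\leq\delta/2$ reads
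\[
y_i^\top y_j\leq y_i^\top z_j-z_i^\top y_j+z_i^\top z_j+\delta/2.
\]
Dividing by $\|y_i\|\|y_j\|$ gives $\hat y_i^\top\hat y_j\leq2\beta\tau+\tau^2+(\beta^2-\tau^2)/2\leq3\beta^2$. Hence $N/(4k+1)\leq S_m(3\beta^2)$.
\end{proof}

\subsection{Robustness estimate}
Combining the two lemmas gives a bound whose constant does not depend on the potential.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:gain} and~\ref{as:convex}, every solution of \eqref{eq:reach} satisfies, for almost every $t>0$,
\begin{equation}
\|g(t)\|\leq\exp\bigl(12\cdot10^m\kappa^{m/4}\bigr)\max\Biggl\{\frac{\|w\|_\infty}\varepsilon,\sqrt{\frac{U(\sigma(0))}{\varepsilon t}}\Biggr\}. \label{eq:upper}
\end{equation}
In particular, $\log\Gamma(m,\kappa)\leq12\cdot10^m\kappa^{m/4}$. Furthermore, for fixed $\kappa\geq1$ and $m\to\infty$,
\begin{equation}
\log\Gamma(m,\kappa)\leq(1-\theta^2)^{-m/2}\,\e^{o(m)}. \label{eq:rankin}
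\end{equation}
If $0<\theta\leq1/2$, then also, with an absolute constant $C$,
\begin{equation}
\log\Gamma(m,\kappa)\leq\exp\bigl(Cm\,\theta^4\log(1/\theta)+o(m)\bigr). \label{eq:small}
\end{equation}
\end{theorem}

\begin{proof}
We may take $\varepsilon=1$. Apply Lemma~\ref{lem:chain} with $\alpha=1/2$ and $\lambda=2$, so that $a\geq1/(3\sqrt\kappa)$. Put $X=10^m\kappa^{m/4}\geq100\sqrt\kappa$. Lemma~\ref{lem:count}(i) gives $N_m(a,2)\leq16(96\sqrt\kappa)^{m/2}\leq16X$. The constant in Lemma~\ref{lem:chain} is thus at most $6\sqrt\kappa\,2^{16X}\leq\e^{12X}$, which proves \eqref{eq:upper}.

Now fix $\beta\in(\theta,1)$. By \eqref{eq:theta}, we have $\sqrt{(1-a)/(1+a)}<\beta$ when $\alpha$ is small enough. Choose such an $\alpha$ and take $\lambda$ from Lemma~\ref{lem:count}(ii). Then
\[
\log\Gamma(m,\kappa)\leq N_m(a,\lambda)\log\lambda-\log(a\alpha),
\]
where $a$, $\alpha$ and $\lambda$ do not depend on $m$. Letting $m\to\infty$ and then $\beta\downarrow\theta$, we obtain \eqref{eq:rankin} from the first bound of Lemma~\ref{lem:count}(ii). In the same way, \eqref{eq:small} follows from the second bound and \eqref{eq:KL}.
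\end{proof}

The theorem also controls the momentum. Along \eqref{eq:loop},
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|\eta\|^2\leq-\frac\varepsilon2\|\eta\|^2+\|\eta\|\bigl(\kappa\varepsilon\|g\|+\|T^\top d_{\mathrm m}\|\bigr),
\]
and consequently
\[
\limsup_{t\to\infty}\|\eta(t)\|\leq\frac2\varepsilon\bigl(\kappa\,\Gamma(m,\kappa)\|w\|_\infty+\|T^\top d_{\mathrm m}\|_\infty\bigr).
\]
Together with \eqref{eq:gain}, this is a valid replacement for the set $B_1$ under Assumptions~\ref{as:gain} and~\ref{as:convex}.

\begin{remark}
If $\Lambda$ is constant, the substitution $\sigma=\Lambda^{1/2}\tilde\sigma$ turns the gain into $I_m$. Then \eqref{eq:gain} holds with $\Gamma(m,1)$, whatever the condition number of $\Lambda$, and $\log\Gamma(m,1)\leq\e^{o(m)}$ by \eqref{eq:rankin}. The growth in \eqref{eq:main1} and \eqref{eq:main2} is therefore caused by the variation of the gain.
\end{remark}

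We show next that constants of this size cannot be avoided.

\section{Lower bounds on the peak gain}
The examples are built in two stages. We first turn a path of directions into a periodic motion of a point mass, and then construct paths along which the gradient of a gauge grows by a very large factor.

\subsection{Realization by a point mass}
A varying gain can turn the velocity of $\sigma$ away from $-\nabla U$ by any angle smaller than $\arccos a_\kappa$. The following lemma stores the required variation in the shape of the sliding surface.

\begin{lemma}\label{lem:real}
Let $\kappa>1$, let $h$ be a gauge on $\R^m$, and let $n(s)$, $0\leq s\leq1$, be a continuous path of unit vectors such that
\begin{equation}
\xi^\top n(s)>a_\kappa\|\xi\|\qquad\text{for all }s\text{ and all }\xi\in\partial h(n(s)). \label{eq:good}
\end{equation}
Then
\[
\Gamma_0(m,\kappa)\geq\frac1\kappa\cdot\frac{\min\{\|\xi\|:\xi\in\partial h(n(1))\}}{\max\{\|\xi\|:\xi\in\partial h(n(0))\}}.
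\]
\end{lemma}

\begin{proof}
Approximate $h$ by smooth gauges, and approximate $n$ uniformly by smooth paths of unit vectors. By the facts recalled in Section~2.3 and the compactness of $[0,1]$, the approximations eventually satisfy \eqref{eq:good}. The lower limit of their ratios is at least the ratio in the statement. We may therefore assume that $h=U$ and $n$ are smooth and, after a rotation, that $n(0)=e_1$.

Fix $\bar d>\kappa\|\nabla U(e_1)\|$. We shall construct an admissible loop and a periodic solution with $\|d\|_\infty\leq\bar d$, on which $\sigma$ is never zero and at some time has the direction $n(1)$. Since $\nabla U$ is constant on rays, this proves the lemma.

\emph{Step 1: an excursion with a time-dependent gain.}
Put $c=(\kappa+1)/2$, $\nu=\nabla U(n)/\|\nabla U(n)\|$ and
\[
A(s)=c\bigl(I_m+n(s)n(s)^\top-\nu(s)\nu(s)^\top\bigr).
\]
Every eigenvalue of $A$ equals $c$ or $c(1\pm\sqrt{1-(\nu^\top n)^2})$. Since $\sqrt{1-a_\kappa^2}=(\kappa-1)/(\kappa+1)$, condition \eqref{eq:good} gives $I_m\prec A(s)\prec\kappa I_m$. Euler's identity gives $A\nabla U(n)=c\,U(n)\,n$.

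Take a smooth function $s_0:[0,1]\to[0,1]$ that vanishes near both endpoints and has $s_0(1/2)=1$. For $0\leq\tau\leq L$ define
\[
s(\tau)=s_0(\tau/L),\qquad r(\tau)=\exp\Bigl(-c\int_0^\tau U(n(s(\tau')))\,\mathrm d\tau'\Bigr),\qquad t(\tau)=\int_0^\tau r(\tau')\,\mathrm d\tau'.
\]
On $[0,t_1]$, where $t_1=t(L)$, set $\hat\sigma(t(\tau))=r(\tau)n(s(\tau))$ and $\hat A(t(\tau))=A(s(\tau))$. Then
\begin{equation}
\frac{\mathrm d\hat\sigma}{\mathrm dt}+\hat A\,\nabla U(\hat\sigma)=\frac{\mathrm d}{\mathrm d\tau}\,n(s(\tau)). \label{eq:exc}
\end{equation}
Fix $L$ so large that the right-hand side has norm at most $\bar d/2$. The curve $\hat\sigma$ starts at $e_1$, passes through the direction $n(1)$, and ends at a positive multiple of $e_1$. Extend $\hat A$ smoothly to $\R$ by the constant value $A(0)$.

\emph{Step 2: the sliding surface.}
Fix $\ell>0$ with
\begin{equation}
2(\kappa+1)\ell\leq\bar d-\kappa\|\nabla U(e_1)\|, \label{eq:ell}
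\end{equation}
and put $\bar q=2\ell/(e_1^\top A(0)e_1)$. In what follows, $O(\cdot)$ and $o(\cdot)$ refer to a parameter $\delta\downarrow0$, with all earlier choices fixed. Write $q=(q_1,y)\in\R\times\R^{m-1}$ and
\[
B(q_1)=\hat A\Bigl(\frac{\bar q-q_1}{\ell\delta}\Bigr)=\begin{pmatrix}B_{11}&B_{21}^\top\\B_{21}&B_{22}\end{pmatrix},
\qquad f(q_1)=\frac12\int_0^{q_1}B_{11}(z)\,\mathrm dz.
\]
Then $B'=O(1/\delta)$. Since $B=A(0)$ outside an interval of length $O(\delta)$, we also have $f(\bar q)=\ell+O(\delta)$.

Let $\chi_0:\R\to[0,1]$ be smooth, equal to zero on $(-\infty,5/4]$ and to one on $[3/2,\infty)$. Put $\chi(y)=\chi_0(\log\|y\|/\log\delta)$ and $\chi(0)=1$. This smooth function equals one for $\|y\|\leq\delta^{3/2}$, vanishes for $\|y\|\geq\delta^{5/4}$, and satisfies $\|y\|\|\nabla\chi(y)\|=O(1/|\log\delta|)$. Define
\[
\psi(q)=\begin{pmatrix}f(q_1)+\chi(y)B_{21}(q_1)^\top y\\[2pt]\frac c2\,y+\frac12\chi(y)\bigl(B_{22}(q_1)-cI_{m-1}\bigr)y\end{pmatrix}.
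\]
The terms of $\psi'$ that contain $B'$ are $O(\delta^{1/4})$, and those that contain $\nabla\chi$ are $O(1/|\log\delta|)$. Hence, uniformly on $\R^m$,
\begin{align*}
\psi'&=\begin{pmatrix}\frac12B_{11}&\chi B_{21}^\top\\0&\frac12\bigl(\chi B_{22}+(1-\chi)cI_{m-1}\bigr)\end{pmatrix}+o(1),\\
\Lambda&=\chi B+(1-\chi)\operatorname{diag}(B_{11},cI_{m-1})+o(1).
\end{align*}
The spectra of $B$ and of $\operatorname{diag}(B_{11},cI_{m-1})$ lie in a compact subinterval of $(1,\kappa)$ that does not depend on $\delta$. For small $\delta$ we thus have $I_m\preceq\Lambda\preceq\kappa I_m$. The symmetric and skew-symmetric parts of $\psi'$ then both have norm at most $\kappa/2$, so $\|\psi'\|\leq\kappa$. Since $\|\psi'^{-1}\|\leq2$, Hadamard's global inverse function theorem shows that $\psi$ is a diffeomorphism. Also $\psi(q_1e_1)=f(q_1)e_1$, and in particular $\psi(0)=0$. The loop is therefore admissible.

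\emph{Step 3: the excursion in the closed loop.}
Any prescribed nonvanishing, piecewise smooth $\sigma(t)$ gives a solution of \eqref{eq:mass} if we solve $\dot q=\sigma-\psi(q)$ and put
\begin{equation}
d=\dot\sigma+\Lambda(q)\nabla U(\sigma). \label{eq:d}
\end{equation}
On $[0,\delta t_1]$ prescribe $\sigma(t)=\delta\hat\sigma(t/\delta)$, and take $q(0)=\bar qe_1$. Since $\psi$ is $\kappa$-Lipschitz and $\psi(q(0))=\ell e_1+O(\delta)$, we have $\dot q=-\ell e_1+O(\delta)$ on this interval. Thus
\[
q(t)=(\bar q-\ell t)e_1+O(\delta^2).
\]
For small $\delta$ it follows that $\chi=1$ along the motion and that $\Lambda(q(t))=\hat A(t/\delta)+o(1)$. By \eqref{eq:exc}, $\|d\|\leq\bar d/2+o(1)$. Fix $\delta<\ell$ so small that all of the above holds, that $\|d\|<\bar d$ on $[0,\delta t_1]$, and that $v=f(\bar q)-\delta$ lies in $(0,2\ell)$. Note that $\dot q(0)=-ve_1$.

\emph{Step 4: closing the orbit.}
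Extend the motion to $[-1,0]$ by $\dot q=-v(1+t)e_1$ and $\sigma=\dot q+\psi(q)$. On this interval $q$ lies on the first axis with $q_1\geq\bar q$. Hence $\sigma$ is a multiple of $e_1$ with coefficient at least $f(\bar q)-v=\delta$, and $\|\dot\sigma\|\leq(\kappa+1)v$. With $q_*=q(-1)$ we have $\sigma(-1)=\psi(q_*)$.

After the excursion, move $\sigma$ along the ray through $e_1$ at speed $\ell$ until it reaches $\psi(q_*)$, and hold it there for a time $H$. Extend $\sigma$ periodically. Outside the excursions, $\sigma$ stays on this ray and $\|\dot\sigma\|\leq2(\kappa+1)\ell$. By \eqref{eq:ell}, the disturbance \eqref{eq:d} satisfies $\|d\|\leq\bar d$ there, whatever the value of $q$.

By continuous dependence, there is a closed ball $\mathcal B$ around $q_*$ such that $\|d\|<\bar d$ on $[0,\delta t_1]$ for every initial value $q(-1)\in\mathcal B$. During the hold, $\Lambda\succeq I_m$ gives
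\[
\frac{\mathrm d}{\mathrm dt}\|q-q_*\|^2=-2(q-q_*)^\top\bigl(\psi(q)-\psi(q_*)\bigr)\leq-\|q-q_*\|^2.
\]
For large $H$, the period map of $\dot q=\sigma(t)-\psi(q)$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, which gives the required periodic solution.
\end{proof}

\begin{remark}\label{rem:input}
The peaks appear in the actual input. In the construction $\|\sigma\|\leq(\kappa+3)\ell$, and $q^\top\psi(q)\geq\|q\|^2/2$ gives $\|q\|\leq2\|\sigma\|_\infty$ on the periodic solution. Since $\ell$ may be arbitrarily small, so may the term $\psi'\dot q$ in $u$. The remaining term $\Lambda\nabla U$ has norm at least $\|\nabla U\|$.
\end{remark}

\begin{remark}
The discontinuity of the controller plays no role. For $1<r<2$ the potential $U^r$ is convex and continuously differentiable, and it satisfies \eqref{eq:loja} with $\rho=1-1/r$. The orbit avoids $\sigma=0$, so $\nabla(U^r)\to\nabla U$ uniformly on it as $r\downarrow1$. Absorbing the difference into $d$ gives the same lower bounds for continuous controllers.
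\end{remark}

\subsection{Potentials with a large peak gain}
The next lemma produces the gauge from a continuous counterpart of the chains of Section~3.

\begin{lemma}\label{lem:curve}
Let $\kappa>1$, and let $a,\mu>0$ satisfy $a\e^{-2\mu}>a_\kappa$. Suppose that $\gamma,x:[0,N]\to\R^m$ are continuous curves in the closed unit ball with
\begin{equation}
\gamma(s)^\top x(s)\geq a,\qquad\gamma(s')^\top x(s)\leq0\quad(s'>s+2). \label{eq:curves}
\end{equation}
Then $\Gamma_0(m,\kappa)\geq\kappa^{-3/2}\e^{\mu N}$.
\end{lemma}

\begin{proof}
Put $n=x/\|x\|$. The inequalities \eqref{eq:curves} remain true with $n$ in place of $x$. Consider the gauge
\[
h(y)=\max\Bigl\{\frac a2\|y\|,\ \max_{0\leq s'\leq N}\e^{\mu s'}\gamma(s')^\top y\Bigr\}.
\]
We have $h(n(s))\geq a\e^{\mu s}$. At $y=n(s)$, therefore, the maximum is attained neither by the first term nor by any $s'>s+2$. So every $\xi\in\partial h(n(s))$ is a convex combination of points $\e^{\mu s'}\gamma(s')$ with $s'\leq s+2$, and
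\[
a\e^{\mu s}\leq h(n(s))=\xi^\top n(s)\leq\|\xi\|\leq\e^{\mu(s+2)}.
\]
This gives $\xi^\top n(s)\geq a\e^{-2\mu}\|\xi\|>a_\kappa\|\xi\|$. After rescaling the parameter, Lemma~\ref{lem:real} yields $\Gamma_0\geq\kappa^{-1}a\e^{-2\mu}\e^{\mu N}$. Finally, $a\e^{-2\mu}>a_\kappa\geq\kappa^{-1/2}$.
\end{proof}

It remains to find long curves. We use a lattice path lifted to a paraboloid when $\kappa$ is large, and a random spherical polygon when $m$ is large.

\begin{theorem}\label{thm:lower}
For $m\geq2$ and $\kappa\geq(8m)^4$,
\begin{equation}
\log\Gamma_0(m,\kappa)\geq\Bigl\lfloor\frac{\kappa^{1/4}}{4m}\Bigr\rfloor^m-1-\frac32\log\kappa. \label{eq:lower1}
\end{equation}
Furthermore, for fixed $\kappa>1$ and $m\to\infty$,
\begin{equation}
\log\Gamma_0(m,\kappa)\geq(1-\theta^4)^{-m/2}\,\e^{-o(m)}. \label{eq:lower2}
\end{equation}
\end{theorem}

\begin{proof}
We begin with \eqref{eq:lower1}. Put $L=\lfloor\kappa^{1/4}/(4m)\rfloor\geq2$ and $N=L^m-1$. The grid
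\[
\{0,\dots,L-1\}^{m-2}\times\{0,\dots,L^2-1\}
\]
has $N+1$ points. Visit each of them once along grid edges, completing each layer of the last coordinate before entering the next. This is done by following a back-and-forth path through one layer and reversing it in the following layer. Let $(z(s),b(s))\in\R^{m-2}\times\R$, $0\leq s\leq N$, be the unit-speed parameterization, so that $b$ is nondecreasing. For $m=2$ the component $z$ is absent. Define
\[
\gamma=\frac1m\Bigl(1,\ \frac zL,\ \frac{\|z\|^2+b}{L^2}\Bigr),\qquad
x=\frac1m\Bigl(\frac{1+b-\|z\|^2}{L^2},\ \frac{2z}L,\ -1\Bigr).
\]
Both curves lie in the unit ball, because $\|z\|^2\leq(m-2)L^2$ and $0\leq b\leq L^2-1$. Direct calculation gives
\begin{equation}
\gamma(s')^\top x(s)=\frac{1-\|z(s')-z(s)\|^2-(b(s')-b(s))}{m^2L^2}. \label{eq:grid}
\end{equation}
If $s'>s+2$, the two points of the path lie on disjoint grid edges. Grid edges are products of intervals with integer endpoints, so the two points differ by at least one in some coordinate. Since $b(s')\geq b(s)$, the expression \eqref{eq:grid} is then nonpositive. Thus \eqref{eq:curves} holds with $a=(mL)^{-2}\geq16/\sqrt\kappa$. As $a\e^{-2}>2/\sqrt\kappa>a_\kappa$, Lemma~\ref{lem:curve} applies with $\mu=1$ and gives \eqref{eq:lower1}.

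We turn to \eqref{eq:lower2}. Fix $0<\beta<\theta^2$, let $m$ be large, and put
\[
P=m\bigl(1-\beta^2\cos^2(\pi/m)\bigr)^{(m-3)/2},\qquad N=\Bigl\lfloor\frac1{6\e P}\Bigr\rfloor.
\]
Let $\zeta_0,\dots,\zeta_N$ be independent standard Gaussian vectors in $\R^{m-1}$. For $0\leq j<N$ let $V_j$ be the span of $\zeta_j$ and $\zeta_{j+1}$, which is almost surely a plane. For $j\geq i+2$, let $E_{ij}$ be the event that some unit vector of $V_i$ and some unit vector of $V_j$ have inner product greater than $\beta$.

To estimate its probability, use the Gram--Schmidt basis of $V_j$ to choose $m$ equally spaced unit vectors in that plane. Each of them is uniformly distributed on the sphere and independent of $V_i$. On $E_{ij}$, one of them has a projection onto $V_i$ longer than $\beta\cos(\pi/m)$. The projection of a uniform unit vector of $\R^{m-1}$ onto a fixed plane is longer than $t\in(0,1)$ with probability $(1-t^2)^{(m-3)/2}$. Hence $E_{ij}$ has probability at most $P$.

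Each event shares a Gaussian vector with at most $6N$ events, itself included. The Lov\'asz local lemma \cite[Corollary~5.1.2]{Alon} states that events of probability at most $P$, each mutually independent of all but $D$ of the others, can all be avoided with positive probability if $\e P(D+1)\leq1$. We may therefore fix a realization in which every $V_j$ is a plane and no $E_{ij}$ occurs.

For $j\leq s\leq j+1$, let $v(s)\in V_j$ be the unit vector in the direction $(j+1-s)\zeta_j+(s-j)\zeta_{j+1}$. Then $v$ is continuous and $v(s')^\top v(s)\leq\beta$ for $s'>s+2$. The curves
\[
\gamma=\frac{(\sqrt\beta,\ v)}{\sqrt{1+\beta}},\qquad x=\frac{(-\sqrt\beta,\ v)}{\sqrt{1+\beta}}
\]
satisfy \eqref{eq:curves} with $a=(1-\beta)/(1+\beta)$, which exceeds $a_\kappa$ by \eqref{eq:theta}. Lemma~\ref{lem:curve} thus applies with some $\mu>0$ independent of $m$. Since $N=(1-\beta^2)^{-m/2}\e^{-o(m)}$, letting $\beta\uparrow\theta^2$ proves \eqref{eq:lower2}.
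\end{proof}

Since $\Gamma_0\leq\Gamma$, Theorems~\ref{thm:upper} and~\ref{thm:lower} establish \eqref{eq:main1} and \eqref{eq:main2} for both quantities. The two bases in \eqref{eq:main2} have ratio $\sqrt{1+\theta^2}<\sqrt2$. For $0<\theta\leq1/2$, the bounds \eqref{eq:small} and \eqref{eq:lower2} place every limit point of $m^{-1}\log\log\Gamma(m,\kappa)$ between $\theta^4/2$ and $C\theta^4\log(1/\theta)$. In particular, for every $\kappa>1$, convergence to $B_1$ fails for some admissible loop once $m$ is large.

\begin{remark}\label{rem:norms}
The particular potentials $U=k\|\sigma\|_s^r$ with $1<r<2$ and $s\geq1$, which are suggested in \cite{Sakata}, are far from the worst case. Their subgradients have dual norm $F=kr\|\sigma\|_s^{r-1}$, an increasing function of $U$. Hence $c_1F\leq\|g\|\leq c_2F$ with $c_2/c_1\leq\sqrt m$. The inequality $\dot U\leq-\|g\|(\varepsilon\|g\|-\|w\|_\infty)$ gives $\limsup c_1F\leq\|w\|_\infty/\varepsilon$. So \eqref{eq:gain} holds for these potentials with the constant $\sqrt m$.
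\end{remark}

The next section shows that the effect is already large with two degrees of freedom.

\section{Planar examples}
In this section $m=2$ and $n(s)=(\cos s,\sin s)^\top$.

\subsection{A logarithmic spiral}
Let $\kappa>1$ and $0<\mu<(\kappa-1)/(2\sqrt\kappa)$. Put $\xi(s)=\e^{\mu s}(n(s)+\mu n'(s))$ and
\[
h(y)=\max\Bigl\{\frac12\|y\|,\ \max_{0\leq s\leq\pi}\xi(s)^\top y\Bigr\}.
\]
For $s,s'\in[0,\pi]$, the derivative of $\xi(s')^\top n(s)$ with respect to $s'$ is $-(1+\mu^2)\e^{\mu s'}\sin(s'-s)$. The unique maximizer is thus $s'=s$, with value $\e^{\mu s}>1/2$, and $\partial h(n(s))=\{\xi(s)\}$. The cosine of the angle between $\xi(s)$ and $n(s)$ is $(1+\mu^2)^{-1/2}>a_\kappa$. Applying Lemma~\ref{lem:real} and letting $\mu$ tend to its upper limit, we obtain
\begin{equation}
\Gamma_0(2,\kappa)\geq\frac1\kappa\exp\Bigl(\frac{\pi(\kappa-1)}{2\sqrt\kappa}\Bigr). \label{eq:spiral}
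\end{equation}
Table~\ref{tab:spiral} compares this with the bound $2\kappa$ that \eqref{eq:claim} would imply.

\begin{table}[ht]
\caption{Peak gain of a planar point mass}
\label{tab:spiral}
\centering
\begin{tabular}{lccc}
\toprule
$\kappa$ & $36$ & $100$ & $400$\\
\midrule
Upper bound that \eqref{eq:claim} would imply & $72$ & $200$ & $800$\\
Lower bound \eqref{eq:spiral}, rounded down & $264$ & $5.6\times10^4$ & $1.0\times10^{11}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A nonconvex potential}
Convexity is not assumed in \cite{Sakata}, but it cannot be replaced by \eqref{eq:loja} in Theorem~\ref{thm:upper}. Take $\psi(q)=q/2$, so that $\Lambda=I_2$. Given $R>0$, choose a smooth $2\pi$-periodic function $k$ with $1\leq k\leq2$, $k'\leq1$ and $\min k'\leq-R$. Such a function rises slowly and drops steeply. Define $U(r\,n(s))=r\,k(s)$ for $r\geq0$. Then $\nabla U=kn+k'n'$ has norm at least one, so \eqref{eq:loja} holds with $\rho=0$.

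Let $\sigma(t)=n(s(t))$, where $\dot s=2-k'(s)\geq1$, and let $q$ be the periodic solution of $\dot q=\sigma-q/2$. This is a periodic solution of \eqref{eq:mass} with $d=kn+2n'$. Here $\|d\|_\infty\leq\sqrt8$, whereas $\|\nabla U\|\geq R$ at some time in every period. As $R$ is arbitrary, no bound independent of the potential holds under \eqref{eq:loja} alone.

\section{Conclusion}
We have studied how far the robustness estimate for passivity-based sliding mode control can be made independent of the potential. For convex potentials and symmetric gains with eigenvalue ratio at most $\kappa$, such an estimate exists. Its best constant is $\exp(\Theta(\kappa^{m/4}))$ in each fixed dimension $m\geq2$, and it is doubly exponential in $m$ for each fixed $\kappa>1$. A point mass with a curved sliding surface and a matched disturbance already exhibits this growth. A moderate bound on the peak input therefore requires further information about the potential or the gain, as in Remark~\ref{rem:norms}. The exact base of the inner exponential in \eqref{eq:main2} is not determined here.

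\begin{thebibliography}{99}

\bibitem{Ferguson}
J.~Ferguson, A.~Donaire, and R.~H. Middleton.
Kinetic-potential energy shaping for mechanical systems with applications to tracking.
\emph{IEEE Control Systems Letters}, 3(4), 2019.

\bibitem{Utkin}
V.~I. Utkin.
\emph{Sliding Modes in Control and Optimization}.
Springer, 1992.

\bibitem{Fujimoto}
K.~Fujimoto, N.~Sakata, I.~Maruta, and J.~Ferguson.
A passivity based sliding mode controller for simple port-Hamiltonian systems.
\emph{IEEE Control Systems Letters}, 5(3), 2021.

\bibitem{Sakata}
N.~Sakata, K.~Fujimoto, and I.~Maruta.
Passivity-based sliding mode control for mechanical port-Hamiltonian systems.
arXiv:2212.14543, December 2022. Statements and numbering refer to this preprint.

\bibitem{Brezis}
H.~Brezis.
\emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}.
North-Holland, 1973.

\bibitem{Baillon}
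J.-B. Baillon.
Caract\`ere born\'e de certains g\'en\'erateurs de semi-groupes lin\'eaires dans les espaces de Banach.
\emph{C. R. Acad. Sci. Paris}, 290, 1980.

\bibitem{Sharifnassab}
A.~Sharifnassab and S.~J. Golestani.
When do trajectories have bounded sensitivity to cumulative perturbations?
arXiv:1905.11746, 2019.

\bibitem{Manselli}
P.~Manselli and C.~Pucci.
Maximum length of steepest descent curves for quasi-convex functions.
\emph{Geometriae Dedicata}, 38, 1991.

\bibitem{Daniilidis}
A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant.
Rectifiability of self-contracted curves in the Euclidean space and applications.
\emph{Journal of Geometric Analysis}, 25, 2015.

\bibitem{Kuiper}
N.~H. Kuiper.
Double normals of convex bodies.
\emph{Israel Journal of Mathematics}, 2, 1964.

\bibitem{Riviere}
A.~Rivi\`ere, J.~Rouyer, C.~V\^{\i}lcu, and T.~Zamfirescu.
Double normals of most convex bodies.
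arXiv:1804.07015, 2018.

\bibitem{Dudley}
R.~M. Dudley.
Metric entropy of some classes of sets with differentiable boundaries.
\emph{Journal of Approximation Theory}, 10, 1974.

\bibitem{Shannon}
C.~E. Shannon.
Probability of error for optimal codes in a Gaussian channel.
\emph{Bell System Technical Journal}, 38, 1959.

\bibitem{Rankin}
R.~A. Rankin.
The closest packing of spherical caps in $n$ dimensions.
\emph{Proceedings of the Glasgow Mathematical Association}, 2, 1955.

\bibitem{James}
R.~C. James.
Some self-dual properties of normed linear spaces.
In \emph{Symposium on Infinite Dimensional Topology}, Annals of Mathematics Studies 69, 1972.

\bibitem{Schneider}
R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}.
Second edition, Cambridge University Press, 2014.

\bibitem{Rockafellar}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{KL}
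G.~A. Kabatiansky and V.~I. Levenshtein.
Bounds for packings on a sphere and in space.
\emph{Problems of Information Transmission}, 14(1), 1978.

\bibitem{Alon}
N.~Alon and J.~H. Spencer.
\emph{The Probabilistic Method}.
Fourth edition, Wiley, 2016.

\end{thebibliography}

\end{document}
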